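# MINIMUM HELLINGER DISTANCE ESTIMATES UNDER SMALL RECORDING ERRORS

Claude

*Autonomous unpublished manuscript*

We determine how far the kernel minimum Hellinger distance estimator can move when each of $n$ real observations is displaced by at most $\delta_n$. Let $c_n\to0$ be the nonrandom bandwidth. Under the assumptions of Beran's limit theorem and a Lipschitz condition, efficiency survives if and only if $\delta_n=o(c_nn^{-1/4})$. In smooth location models, with $\delta_n\to0$ and $n^{1/2}c_n\to\infty$, we find the exact asymptotic breakdown point, which falls from $\frac12$ to zero like $c_n/\delta_n$. No other estimator of the same functional escapes. In the normal location model, consistency at all densities with Fisher information at most $J$ can be combined with bounded bias, under a small fraction $\alpha$ of gross errors and small displacements $\delta$, precisely up to the asymptotic threshold $\alpha\delta J^{1/2}=4\pi/\sqrt{27}$. Two examples show that ordinary rounding of normal data can also cause gross inconsistency.

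*Key words and phrases.* Minimum Hellinger distance, rounding, breakdown point, Prohorov metric, Nash's inequality.

**1. Introduction.** A parametric family $\{f_t\}$ is to be fitted to independent random variables $X_1,\dots,X_n$ with density $g$. The statistician receives recorded values $y_1,\dots,y_n$. A few of these may be grossly wrong, and all of them are slightly wrong. Hampel (1971) based his definitions of robustness and breakdown on the Prohorov metric because it allows for both kinds of error.

Beran (1977) proposed fitting the $f_t$ nearest in Hellinger distance to a kernel density estimate. He proved that this estimator is consistent and efficient for the Hellinger projection $T(g)$, and noted that its breakdown point for location is $\frac12$ under gross errors. He set the Prohorov metric aside, observing that recording errors are harmless when they change the density estimate little in the Hellinger metric. How large may such errors be before efficiency and high breakdown are lost?

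A rough calculation suggests the answer. At bandwidth $c$, displacements of size $\delta$ can give the density estimate a ripple $r$ of relative size $\delta/c$. Now

$$[g(1+r)]^{1/2}\approx g^{1/2}(1+r/2-r^2/8).\tag{1.1}$$

The linear term averages out over a few bandwidths, but the quadratic term does not. Wherever the ripple is present, the data are downweighted. We show that the smallest attainable weight is a number $a(\delta/c)$ depending on the kernel alone. It gives the exact worst-case shift of the limit law and the exact breakdown point. The conflict belongs to the functional $T$ itself: Theorem 4 gives a sharp bound valid for every estimator of $T$.

Earlier robustness results for these estimators concern Hellinger neighborhoods (Donoho and Liu (1988)) or gross errors (Tamura and Boos (1986), Simpson (1987), Lindsay (1994), Roy et al. (2023)). Lindsay also drew attention to their sensitivity to underfilled cells. It is a known principle that a weakly discontinuous functional cannot be estimated both consistently and robustly (Hampel (1971), Cuevas (1988)); the contribution here is the sharp thresholds and constants. Oscillating perturbations are a standard tool for nonlinear functionals (Bickel and Ritov (1988)), and the definition of $a$ imitates the cell problems of homogenization theory. Chao and Dobriban (2023) and Jaffe et al. (2026) study optimal estimation from displaced data in other settings. Our results do not apply to the fixed bandwidth estimators of Basu and Lindsay (1994), which estimate a different functional.

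Section 2 studies the constant $a$. Limit laws and bias are treated in Section 3, breakdown in Section 4, and ordinary rounding in Section 5. Section 6 gives numerical values.

**2. The local effect of displacement.** Throughout, $w$ is an absolutely continuous density vanishing outside $[-1,1]$, and $W=\int w^{1/2}$. The $L_2$-norm is $\|\cdot\|$ and $s_t=f_t^{1/2}$. For a density $h$, $T(h)$ denotes any maximizer of $\int s_th^{1/2}$. For $y\in R^n$ put

$$\hat g_y(x)=(nc_n)^{-1}\sum_i w((x-y_i)/c_n),\qquad \hat\theta(y)=T(\hat g_y).$$

This is Beran's estimator with his preliminary scale statistic replaced by a constant. Let $G$ and $G_n$ be the true and empirical distributions of the $X_i$, and let

$$N_n=\{y:\max_i|y_i-X_i|\le\delta_n\},\qquad \lambda_n=\delta_n/c_n .$$

A *recording map* is a nonrandom nondecreasing function $R_n$ with $|R_n(x)-x|\le\delta_n$. Applying it to each observation gives a point $R_n(X)\in N_n$ whose coordinates are still independent and identically distributed. Suprema include all values of $\hat\theta$, and outer probability is used where necessary.

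Let $\mathscr M(\lambda)$ be the set of nondecreasing functions $F$ on the line with $|F(z)-z|\le\lambda$. Put

$$v_F(z)=\int w(z-u)\,dF(u)=\int w'(u)F(z-u)\,du,\qquad q(v)=\tfrac12(v^{1/2}-1)^2 .$$

The function $B(L,\lambda)=\sup_{F\in\mathscr M(\lambda)}\int_0^Lq(v_F)$ is subadditive in $L$. We may therefore define

$$b(\lambda)=\lim_{L\to\infty}B(L,\lambda)/L=\inf_LB(L,\lambda)/L,\qquad a(\lambda)=1-b(\lambda).\tag{2.1}$$

Since $\int_0^Lv_F=L+O(1)$ uniformly in $F$, we also have $a(\lambda)=\lim L^{-1}\inf_F\int_0^Lv_F^{1/2}$. Write $a_n=a(\lambda_n)$ and $b_n=b(\lambda_n)$. We have no closed form for $a$, but the following bounds suffice.

LEMMA 1. *For $\lambda>0$,*

(i) $Lb(\lambda)\le B(L,\lambda)\le(L+2+2\lambda)b(\lambda)$;

(ii) $\min(\lambda^2,1)/96\le b(\lambda)\le\frac12\lambda^2(\int|w'|)^2$;

(iii) $W(2\lambda+2)^{-1/2}\le a(\lambda)\le W(2\lambda)^{-1/2}$.

*Moreover, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $\lambda,\eta,u,v\ge0$,*

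$$b(\lambda+\eta)\le(1+\varepsilon)b(\lambda)+C_\varepsilon\eta^2,\qquad q(u)\le(1+\varepsilon)q(v)+C_\varepsilon(u-v)^2.\tag{2.2}$$

*In particular, the nondecreasing function $b$ is continuous.*

PROOF. Suppose $F$ is nondecreasing and within $\lambda$ of the identity on $[z_0,z_1]$. Extend it by $\min(z,F(z_0))$ on the left and by $\max(z,F(z_1))$ on the right. The extension lies in $\mathscr M(\lambda)$ and is the identity outside $[z_0-\lambda,z_1+\lambda]$.

(i) On $[0,L]$, $v_F$ depends only on the restriction of $F$ to $[-1,L+1]$. Extend this restriction and repeat $F(z)-z$ with period $L+2+2\lambda$. This gives the upper bound. The lower bound is (2.1).

(ii) We have $q(v)\le(v-1)^2/2$ and $|v_F-1|\le\lambda\int|w'|$. For $\lambda\le1$ take $F(z)=z+\lambda\sin z$. Then $v_F-1$ is a sinusoid with amplitude between $\lambda\cos1>\lambda/2$ and $\lambda$, while $q(v)\ge(v-1)^2/12$ for $v\le2$.

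(iii) The measure $dF$ gives mass at most $2\lambda+2$ to $[z-1,z+1]$. By Cauchy–Schwarz,

$$\int w^{1/2}(z-u)\,dF(u)\le[(2\lambda+2)v_F(z)]^{1/2}.\tag{2.3}$$

Averaging over $z$ gives the lower bound. For the upper bound let $F(z)$ be the multiple of $2\lambda$ nearest to $z$, and use subadditivity of the square root.

To prove (2.2), take $0<r<1$ and $F\in\mathscr M(\lambda)$. The function $(1-r)z+rF(z)$ lies in $\mathscr M(r\lambda)$, and it replaces $v=v_F$ by $v_r=1+r(v-1)$. Since $1+v_r^{1/2}\le(1+v^{1/2})(1+(1-r)^{1/2})$,

$$b(r\lambda)\ge r^2(1+(1-r)^{1/2})^{-2}b(\lambda).$$

This proves the first inequality when $\eta/\lambda$ is small, and (ii) proves it otherwise. For the second, use $|u^{1/2}-v^{1/2}|\le2|u-v|$ if $v\ge\frac14$. If $v<\frac14$, use

$$|u^{1/2}-v^{1/2}|\le|u-v|^{1/2}\le\varepsilon|v^{1/2}-1|+|u-v|/(2\varepsilon).\qquad\square$$

The next lemma transfers this extremal problem to the sample. Put $D_y=\frac12(\hat g_y^{1/2}-g^{1/2})^2$ and $r_n=c_n^2+(nc_n)^{-1}$.

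LEMMA 2. *Suppose $g$ is positive and Lipschitz near a compact interval $I$, $c_n\to0$, and $\lambda_n\le\Lambda<\infty$. For every $\varepsilon>0$,*

$$\sup_{y\in N_n}\int_ID_y\le(1+\varepsilon)b_nG(I)+O_p(r_n).\tag{2.4}$$

*There are also recording maps, equal to the identity outside $I$, such that $y=R_n(X)$ satisfies $\hat g_y=\hat g_X$ outside $I$ and*

$$\int_ID_y\ge(1-\varepsilon)b_nG(I)-O_p(r_n).\tag{2.5}$$

PROOF. It suffices to obtain these bounds with a fixed multiple of $\varepsilon$. Drop the subscript from $c_n$ and $\lambda_n$. Fix $P\ge(6+2\Lambda)/\varepsilon$, put $x_j=jPc$ and $g_j=g(x_j)$, and consider the blocks $[x_j,x_{j+1}]$ that meet $I$. Define

$$U_j(z)=\frac{G_n(x_j+cz)-G_n(x_j)}{cg_j},\qquad \eta_j=\sup_{|z|\le P+1+\Lambda}|U_j(z)-z|.$$

The bias of $U_j$ is $O(c)$. The supremum of $|G_n-G|$ over subintervals of an interval of probability $p$ has second moment $O(p/n)$; to see this, condition on the number of points in the interval and apply the Dvoretzky–Kiefer–Wolfowitz inequality. Hence $E\eta_j^2=O(r_n)$ uniformly in $j$, and

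$$c\sum_j\eta_j^2=O_p(r_n).\tag{2.6}$$

The empirical cdf $H$ of any $y\in N_n$ satisfies $G_n(x-\delta_n)\le H(x)\le G_n(x+\delta_n)$. Thus

$$F_j(z)=[H(x_j+cz)-G_n(x_j)]/(cg_j)$$

agrees on $[-1,P+1]$ with a member of $\mathscr M(\lambda+\eta_j)$. Also $\hat g_y(x_j+cz)=g_jv_{F_j}(z)$.

Replacing $g$ by $g_j$ on each block changes $g^{1/2}$ by $O(c)$. It therefore changes the integral of $D_y$ over the blocks by at most a factor $1\pm\varepsilon$ and an additive $O(c^2)$. After this replacement, block $j$ contributes $cg_j\int_0^Pq(v_{F_j})$. Now

$$\int_0^Pq(v_{F_j})\le B(P,\lambda+\eta_j)\le(1+\varepsilon)^2Pb(\lambda)+C\eta_j^2 .$$

For $\eta_j\le1$ this follows from Lemma 1(i) and (2.2). For $\eta_j>1$ it follows from $B(P,\lambda+\eta_j)=O(\eta_j^2)$. Since $\sum_jPcg_j\to G(I)$, (2.6) gives (2.4).

For (2.5), nearly maximize $\int q(v_F)$ over the interval $[3+\Lambda,P-3-\Lambda]$, and use the extension in Lemma 1. This gives a right continuous $F\in\mathscr M(\lambda)$, equal to the identity outside $[2,P-2]$, with

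$$\int_0^Pq(v_F)\ge(1-\varepsilon)^2Pb(\lambda).$$

On each block contained in $I$ set $R_n(x_j+cu)=x_j+c\inf\{z:F(z)\ge u\}$, and elsewhere set $R_n(x)=x$. This is a recording map, and the displacements within a block change $\hat g$ only within that block. On these blocks $F_j=U_j\circ F$ on $[-1,P+1]$, so $|v_{F_j}-v_F|\le\eta_j\int|w'|$ on $[0,P]$. Now (2.2) and (2.6) give (2.5). $\square$

Taking $\delta_n=0$ shows that $\int_ID_X=O_p(r_n)$. Maps constructed for nonoverlapping intervals can be applied together without interfering.

**3. Limit laws and bias.** Beran's Theorem 2 gives conditions on the model under which, as $\|h^{1/2}-g^{1/2}\|\to0$,

$$T(h)-T(g)=Z(h)+o(|Z(h)|),\qquad Z(h)=\int\rho_g(h^{1/2}-g^{1/2}),\tag{3.1}$$

for a vector function $\rho_g$ with $\int\rho_gg^{1/2}=0$. The influence function is $\psi=\rho_g/(2g^{1/2})$, and the efficient limit law is $N(0,E\psi\psi^T)$. Apart from the Lipschitz condition, the assumptions below are among those of his Theorem 4.

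THEOREM 1. *Suppose*

(i) *(3.1) holds, and $\rho_g\not\equiv0$ is Lipschitz with compact support on which $g>0$;*

(ii) *$w$ is symmetric and $g$ has a bounded second derivative;*

(iii) *$n^{1/2}c_n\to\infty$ and $n^{1/2}c_n^2\to0$.*

*If $\lambda_n\to0$, then for every vector $e$,*

$$\sup_{y\in N_n}e^T[\hat\theta(y)-T(g)]=n^{-1}\sum_ie^T\psi(X_i)+b_nE|e^T\psi(X_1)|+o_p(b_n+n^{-1/2}).\tag{3.2}$$

*Suitable recording maps attain the right side. For arbitrary $\delta_n$, the limit law of $n^{1/2}[\hat\theta(y)-T(g)]$ is $N(0,E\psi\psi^T)$ for every choice of $y\in N_n$ if and only if*

$$\delta_n=o(c_nn^{-1/4}).\tag{3.3}$$

PROOF. Let $\lambda_n\to0$. If $A$ is a finite union of compact intervals in $\{g>0\}$, then

$$\int g^{1/2}\hat g_y^{1/2}\ge G(A)-\Big(2\int_AD_y\Big)^{1/2}.$$

Taking $G(A)$ near one and using (2.4), we get $\sup_y\|\hat g_y^{1/2}-g^{1/2}\|\to_p0$. It therefore suffices to study

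$$Z(\hat g_y)=\int\psi\hat g_y-2\int\psi D_y.\tag{3.4}$$

The function $\psi$ is Lipschitz. The difference $\int\psi\hat g_X-n^{-1}\sum\psi(X_i)$ has mean $O(c_n^2)$, by (ii), and variance $O(c_n^2/n)$. Moreover, uniformly in $y$,

$$\int\psi(\hat g_y-\hat g_X)=O(\lambda_nc_n)=o(\lambda_nn^{-1/4})=o(b_n+n^{-1/2}).$$

Cover the support of $\psi$ by finitely many nonoverlapping compact intervals $I_k\subset\{g>0\}$, on each of which $e^T\psi$ is within $\varepsilon$ of a constant $\beta_k$. Note that $r_n=o(n^{-1/2})$. By (2.4), replacing $e^T\psi$ by these constants in the last term of (3.4) costs $O(\varepsilon b_n)+O_p(r_n)$. Also

$$-2\sum_k\beta_k\int_{I_k}D_y\le2(1+\varepsilon)b_n\sum_k\beta_k^-G(I_k)+O_p(r_n).$$

Applying the maps of Lemma 2 where $\beta_k<0$ gives the reverse inequality with $1-\varepsilon$ in place of $1+\varepsilon$. Since $E\psi=0$, we have $2E(e^T\psi)^-=E|e^T\psi|$. The same bounds show that $Z(\hat g_y)=O_p(b_n+n^{-1/2})$ uniformly, so the remainder in (3.1) is negligible. Letting $\varepsilon\to0$ slowly proves (3.2) and its attainment.

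Under (3.3), $b_n=o(n^{-1/2})$, and (3.2) applied to the coordinate vectors and their negatives gives the efficient limit law. If (3.3) fails, then along a subsequence we may reduce $\delta_n$ to $\varepsilon c_nn^{-1/4}$ for some $\varepsilon>0$. By Lemma 1(ii), $n^{1/2}b_n$ then stays away from zero and infinity, and the recording maps shift the limit law. $\square$

By (iii), the tolerance $c_nn^{-1/4}$ is $o(n^{-1/2})$. For every admissible bandwidth, therefore, displacements too small to affect the limit law of the sample mean can destroy the root-$n$ consistency of $\hat\theta$. Displacements comparable to the bandwidth can destroy consistency itself.

THEOREM 2. *Suppose $g$ is Lipschitz, $c_n\to0$, $nc_n\to\infty$, and $\lambda_n\to\lambda<\infty$. Then for every $\omega\in L_2$,*

$$\sup_{y\in N_n}\int\omega\hat g_y^{1/2}\to_p\int(\omega^+-a(\lambda)\omega^-)g^{1/2}.\tag{3.5}$$

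*For every interval $A$, bounded or not, there are recording maps such that $y=R_n(X)$ satisfies*

$$\int\omega\hat g_y^{1/2}\to_p\int\omega(1-b(\lambda)1_A)g^{1/2}\quad\text{for all }\omega\in L_2.\tag{3.6}$$

*Both limits are uniform over compact sets of $\omega$.*

PROOF. All these expressions are 1-Lipschitz in $\omega$, so it suffices to treat a dense set of $\omega$. For every interval $I$, $\int_I\hat g_y\to_pG(I)$ uniformly in $y$. In particular, the set $\{g=0\}$ contributes nothing in the limit. We may thus take $\omega=\sum\beta_kg^{1/2}1_{I_k}$, with disjoint compact intervals $I_k\subset\{g>0\}$. Since

$$\int_Ig^{1/2}\hat g_y^{1/2}=\tfrac12\int_I(g+\hat g_y)-\int_ID_y,$$

Lemma 2 gives (3.5).

For (3.6), apply the maps of Lemma 2 on a finite union $A'\subset A\cap\{g>0\}$ of compact intervals with $G(A\setminus A')<\varepsilon$. Let $I\subset\{g>0\}$ be a compact interval. Using (2.5) on $A'$, and (2.4) on $A'\cap I$ and $A'\setminus I$, gives

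$$\Big|\int_ID_y-b(\lambda)G(I\cap A)\Big|\le3\varepsilon+o_p(1).$$

A diagonal argument over $\varepsilon$ and intervals with rational endpoints completes the proof. $\square$

In a location model $f_t(x)=f(x-t)$, write $M_y(t)=\int s_t\hat g_y^{1/2}$. For any density $h$, Cauchy–Schwarz gives

$$\int s_th^{1/2}\le\Big(\int_{|x|\ge K}h\Big)^{1/2}+\Big(\int_{|x|\ge K}f\Big)^{1/2},\qquad |t|\ge2K.\tag{3.7}$$

Hence (3.6) holds uniformly over $\omega=s_t$, $t$ real.

COROLLARY. *Suppose the conditions of Theorem 2 hold in the $N(t,1)$ model, with $g=f_\theta$, $\lambda>0$ and $a=a(\lambda)\ge\frac1{10}$. Let $\xi$ solve $E(U-\xi)^+=aE(U-\xi)^-$, where $U$ is standard normal. Then*

$$\sup_{y\in N_n}|\hat\theta(y)-\theta|\to_p2\xi>0 .$$

PROOF. Take $\theta=0$. By (3.5), $\inf_yM_y(0)\to_pa$. By (3.7), all maximizers therefore lie in a fixed compact interval with probability tending to one. Uniformly on this interval, (3.5) with $\omega=\partial s_t/\partial t$ gives

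$$\sup_yM_y'(t)\to_p\tfrac12e^{-t^2/8}[E(U-t/2)^+-aE(U-t/2)^-].$$

The limit is negative for $t>2\xi$. Negative $t$ are treated in the same way, which proves the upper bound.

Now use (3.6) with $A=(-\infty,2\xi]$. With $u=t/2$, the limiting criterion is

$$e^{-u^2/2}[a+(1-a)\Phi(u-2\xi)],$$

and it is stationary at $u=\xi$. Put $z=u-2\xi$, $r=a/(1-a)\ge\frac19$, and $h=\varphi(z)/(r+\Phi(z))$. The logarithm of the criterion has second derivative $-1-zh-h^2$. This is negative for $|z|<2$, because $-zh-h^2\le z^2/4$. It is negative for $|z|\ge2$, because $|z|h\le18\varphi(2)<1$. Thus $t=2\xi$ is the unique maximizer. $\square$

**4. Breakdown.** Consider a location model in which $f$ is Lipschitz and has finite total variation $V$. Adjoin $k$ arbitrary points $z_1,\dots,z_k$ to a displaced sample $y\in N_n$, keeping the bandwidth at $c_n$. Let $k_n$ be the least $k$ for which the estimate is unbounded as $y$ and $z$ vary. The breakdown point is $\alpha_n(\delta_n)=k_n/(n+k_n)$.

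LEMMA 3. *If $h(x)=\sum_jp_jc^{-1}w((x-j\Delta)/c)$ for probabilities $p_j$, then*

$$\sup_t\int s_th^{1/2}\le W(c/\Delta+cV)^{1/2}.$$

PROOF. By subadditivity of the square root, the integral is at most

$$c^{1/2}\int w^{1/2}(z)\sum_jp_j^{1/2}s_t(j\Delta+cz)\,dz.$$

Apply Cauchy–Schwarz and the bound $\sum_jf(j\Delta+u)\le\Delta^{-1}+V$. $\square$

THEOREM 3. *Suppose $g=f_\theta$ in the model just described, $c_n\to0$, $n^{1/2}c_n\to\infty$, and $\delta_n\to0$. Then*

$$\alpha_n(\delta_n)=\frac{a_n^2}{1+a_n^2}\,(1+o_p(1)).\tag{4.1}$$

*In particular, if $\delta_n/c_n\to\infty$, then $\alpha_n(\delta_n)\,\delta_n/c_n\to_pW^2/2$.*

PROOF. Take $\theta=0$ and put $A_n=\inf_{y\in N_n}\sup_tM_y(t)$. We first show that $A_n/a_n\to_p1$. By passing to subsequences, assume $\lambda_n\to\lambda\le\infty$. If $\lambda$ is finite, use (3.5) with $\omega=-s_0$, and (3.6) with $A$ the whole line.

Suppose $\lambda=\infty$. Rounding to the nearest multiple of $2\delta_n$ and applying Lemma 3 gives

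$$A_n\le W(2\lambda_n)^{-1/2}(1+2\delta_nV)^{1/2}.$$

For the opposite bound, fix $\varepsilon>0$ and put $\ell=c_n+\delta_n$. Since $n^{1/2}\ell\to\infty$, with probability tending to one

$$G_n([x-\ell,x+\ell])\le2\ell(f(x)+\varepsilon)\quad\text{for all }x.$$

This bounds the fraction of the $y_i$ within $c_n$ of $x$. Cauchy–Schwarz, as in (2.3), now gives

$$M_y(0)\ge(2\lambda_n+2)^{-1/2}\,n^{-1}\sum_i\int w^{1/2}(z)h_\varepsilon(y_i+c_nz)\,dz,$$

where $h_\varepsilon=[f/(f+\varepsilon)]^{1/2}$ is uniformly continuous. The average tends in probability to $WEh_\varepsilon(X_1)$, uniformly in $y$. Letting $\varepsilon\to0$ and using Lemma 1(iii) proves the claim.

Multiplied by $(n+k)^{1/2}$, the criterion for the pooled sample lies between the maximum and the sum of

$$n^{1/2}M_y(t)\quad\text{and}\quad k^{1/2}M_z(t).\tag{4.2}$$

We have $M_z\le1$, and $\sup_yM_y(t)\to0$ as $|t|\to\infty$. Hence there is no breakdown when $k<nA_n^2$.

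Conversely, let $k=\lceil(1+\varepsilon)na_n^2\rceil$. By Lemma 1(iii), $na_n^2c_n\ge W^2nc_n^2/(2c_n+2\delta_n)\to\infty$. Theorem 2, applied to an undisplaced sample of size $k$, supplies $z\in R^k$ with $M_z(0)\to1$. With probability tending to one, some $y\in N_n$ then has

$$n^{1/2}\sup_tM_y(t)<k^{1/2}M_z(0).$$

By (4.2), translating $z$ to infinity forces every maximizer out of every bounded set. Thus $k_n/(na_n^2)\to_p1$, which is (4.1). $\square$

Since $\alpha_n$ is nonincreasing, the infimum of the $\varepsilon$ with $\alpha_n(\varepsilon)\le\varepsilon$ is

$$W(c_n/2)^{1/2}(1+o_p(1)).$$

Data sets within this Prohorov distance of the clean sample can drive the estimate beyond any bound.

Could another density estimator, or an altogether different estimator of $T$, avoid this? Let $\mathcal I(g)=4\|(g^{1/2})'\|^2$ be the Fisher information for location, taken as infinite when the derivative does not exist in $L_2$. As a function of the distribution it is convex and weakly lower semicontinuous (Huber (1981), Chapter 4).

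Call a sequence of estimators $T_n$ *$J$-consistent* if its distance from the set of values of $T(g)$ tends to zero in probability under every $g$ with $\mathcal I(g)\le J$. Such densities are uniformly continuous. Beran's Theorem 3 states that the kernel estimate is Hellinger consistent at uniformly continuous densities when $w'$ is bounded, $c_n\to0$ and $n^{1/2}c_n\to\infty$. His location estimator is therefore $J$-consistent for every $J$.

Let $\mathscr P_\theta(\alpha,\delta)$ consist of the laws $(1-\alpha)G_1+\alpha H$. Here $H$ is arbitrary, and $G_1$ is the law of a variable lying within $\delta$ of a variable with density $f_\theta$. Say that $T_n$ *resists* $(\alpha,\delta)$ if, for some finite $K$, $P(|T_n-\theta|>K)\to0$ for every $\theta$ and every law in $\mathscr P_\theta(\alpha,\delta)$.

THEOREM 4. *In the $N(t,1)$ model let $\kappa^*=4\pi/\sqrt{27}$. Fix a positive $\kappa\ne\kappa^*$, and define $J$ by $\alpha\delta J^{1/2}=\kappa$. For all sufficiently small positive $\alpha$ and $\delta$, a $J$-consistent estimator resisting $(\alpha,\delta)$ exists if and only if $\kappa<\kappa^*$.*

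PROOF. Take $\theta=0$. Asymptotic notation refers to $\alpha,\delta\to0$; note that $\delta^2J=\kappa^2/\alpha^2\to\infty$.

Suppose $\kappa>\kappa^*$. Take $w(x)=(1+\cos\pi x)^2/3$ on $[-1,1]$, for which $W^2=4/3$ and $\mathcal I(w)=4\pi^2/3$. Put $c=2\pi(3J)^{-1/2}$, which is $o(\delta)$. Round a standard normal variable to the nearest multiple of $2(\delta-c)$, and add independent noise with density $c^{-1}w(\cdot/c)$. Call the resulting density $g_1$.

For every $z$, the density $g=(1-\alpha)g_1+\alpha f_z$ belongs to $\mathscr P_0(\alpha,\delta)$, and $\mathcal I(g)\le J$ by convexity. By Lemma 3,

$$\sup_t\Big(\int s_tg_1^{1/2}\Big)^2\le(1+o(1))\frac{2c}{3\delta}=(1+o(1))\frac{\kappa^*}{\kappa}\alpha<\alpha .$$

As in (4.2), all values of $T(g)$ leave every bounded set as $z\to\infty$. No $J$-consistent estimator can resist $(\alpha,\delta)$.

Suppose $\kappa<\kappa^*$. We use the sharp Nash inequality of Carlen and Loss (1993), which on the line reads

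$$\|v\|^6\le(\kappa^*)^{-2}\|v'\|^2\Big(\int|v|\Big)^4.\tag{4.3}$$

Let $g\in\mathscr P_0(\alpha,\delta)$ have $\mathcal I(g)\le J$. Put $u=g^{1/2}$ and $A=\int s_0u$. Fix $\varepsilon>0$ and a compact interval $I$ with $\int_If>1-\varepsilon$. Choose a Lipschitz function $\chi$, supported in $[-1,1]$, with $0\le\chi\le1$ and $0<\int\chi\le(1+\varepsilon)\int\chi^2$. Put $\ell=\varepsilon\delta$ and $\chi_x=\chi((\cdot-x)/\ell)$, and define

$$m(x)=(1-\alpha)\int\chi_x^2\,dG_1,\qquad p(x)=\|(\chi_xu)'\|^2,\qquad r(x)=\int\chi_xs_0u .$$

Clearly $m(x)\le\|\chi_xu\|^2$. The mass counted in $m(x)$ comes from within $\delta+\ell$ of $x$. So for $x\in I$ and $\delta$ small, $m(x)\le2\delta(1+\varepsilon)^2f(y)$ whenever $|y-x|\le\ell$. Consequently

$$m(x)^{1/2}\int\chi_xu\le(1+\varepsilon)(2\delta)^{1/2}r(x).$$

Apply (4.3) to $\chi_xu$ and multiply by $m(x)^2$. This gives $m^5\le4(1+\varepsilon)^4(\delta/\kappa^*)^2pr^4$ on $I$. By Hölder's inequality,

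$$\Big(\int_Im\Big)^5\le4(1+\varepsilon)^4(\delta/\kappa^*)^2\Big(\int p\Big)\Big(\int r\Big)^4.\tag{4.4}$$

Let $\gamma=\ell\int\chi^2$. For small $\alpha$ and $\delta$, Fubini's theorem gives

$$\int_Im\ge(1-\varepsilon)\gamma,\qquad \int r\le(1+\varepsilon)\gamma A,$$

$$\int p=\gamma\|u'\|^2+\ell^{-1}\int\chi'^2\le(1+\varepsilon)\gamma J/4 .$$

In the last line the cross term vanishes because $\int\chi\chi'=0$, and the inequality uses $\delta^2J\to\infty$. Substituting in (4.4) yields

$$A^4\ge(1-\varepsilon)^5(1+\varepsilon)^{-9}(\kappa^*/\kappa)^2\alpha^2 .$$

For small $\varepsilon$, therefore, $A\ge(1+\eta)\alpha^{1/2}$, with $\eta>0$ independent of $g$.

On the other hand, $G_1$ has a density $g_1$, and $\int s_tu\le\alpha^{1/2}+\int s_tg_1^{1/2}$. By (3.7), the last integral tends to zero as $|t|\to\infty$, uniformly in $G_1$. Hence $T$ is bounded on $\mathscr P_0(\alpha,\delta)\cap\{\mathcal I\le J\}$.

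Finally, let $T_n$ be Beran's estimator if the empirical cdf is within Kolmogorov distance $n^{-1/4}$ of the class $\{\mathcal I\le J\}$. Otherwise let it be the sample median. Under a law in that class, the first choice is made with probability tending to one. The class is weakly closed, so under any other law the second choice is made with probability tending to one. The median resists $(\alpha,\delta)$ when $\alpha<\frac12$. Thus $T_n$ has both required properties. $\square$

In particular, an estimator consistent for $T$ at every density of finite Fisher information has breakdown point zero, in Hampel's Prohorov sense, at the normal location model.

**5. Ordinary rounding.** The displacements considered so far were chosen to do harm. Common recording conventions do harm as well, once the bandwidth is small compared with the recording unit. In the first example, adding digits postpones the failure but does not make the limiting error small.

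THEOREM 5. *Suppose the $X_i$ are $N(\theta,\sigma^2)$, with $\theta\ne0$ and $\sigma$ known, and $c_n\to0$. Let $y_i$ be $X_i$ rounded to $k$ significant decimal digits. There is a $\beta>0$, not depending on $k$, such that $P(|\hat\theta(y)-\theta|>\beta)\to1$ as $n\to\infty$ for every sufficiently large fixed $k$.*

PROOF. Let $u_j$ be the possible recorded values, with probabilities $p_j$ and relative frequencies $\hat p_j$. Let $[x]_k$ be the rounded value of $x$, $\ell_k(x)$ the length of its rounding cell, and $\bar f_k(x)$ the average of $f_\theta$ over that cell. Put

$$Q_k(t)=\sum_jp_j^{1/2}s_t(u_j)=\int(\bar f_k(x)/\ell_k(x))^{1/2}s_t([x]_k)\,dx .$$

For $k\ge2$ we have $10^{k-1}\ell_k(x)\ge|x|/20$ and $\bar f_k(x)\le\sup_{|v|\ge|x|/2}f_\theta(v)$. These bounds show that $\sum p_j^{1/2}<\infty$. By dominated convergence they also give, uniformly in $t$,

$$10^{(1-k)/2}Q_k(t)\to Q(t)=\int s_ts_\theta m,\qquad m(x)=10^{-\lfloor\log_{10}|x|\rfloor/2}.$$

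Fix $k$. The kernels centered at any finite set of the $u_j$ eventually have disjoint supports. The remaining values add at most $c_n^{1/2}W\sup s_0\sum'\hat p_j^{1/2}$ to $M_y(t)$, where $\sum'$ runs over those values. Since $E\hat p_j^{1/2}\le p_j^{1/2}$, it follows that $M_y/(Wc_n^{1/2})\to_pQ_k$ uniformly.

The function $Q$ is continuous and positive, and it vanishes at infinity. It remains to show that $\theta$ does not maximize it. With $U$ standard normal,

$$Q'(\theta)=(2\sigma)^{-1}E[Um(\theta+\sigma U)].$$

If $\theta>0$, then $m(\theta+\sigma z)\le m(\theta-\sigma z)$ for $z>0$, strictly on a set of positive measure. So $Q'(\theta)<0$. The case $\theta<0$ is symmetric. $\square$

When scale is also estimated, a uniform grid suffices. Let $\rho$ be the supremum of $\int(hw)^{1/2}$ over normal densities $h$.

THEOREM 6. *Suppose $N(\mu,\sigma^2)$ observations are rounded to the nearest multiple of $\Delta_n$, and the normal location-scale model is fitted. Suppose $\Delta_n\to0$, $n^{1/2}\Delta_n\to\infty$, and $c_n/\Delta_n^2\to\tau<\infty$. Put*

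$$\tau^*=\rho^2/(W^2\sigma\sqrt{2\pi}).$$

*If $\tau>\tau^*$, then $(\hat\mu,\hat\sigma)\to_p(\mu,\sigma)$. If $\tau<\tau^*$, then $\hat\sigma=O_p(c_n)$.*

PROOF. Drop subscripts. Let $f$ be the true density, with maximum $f^*$, and let $s$ be the root density of a candidate $N(m,v^2)$. Eventually $c<\Delta/4$, so the kernels at different grid points have disjoint supports. The criterion divided by $\Delta^{1/2}$ is then

$$S(m,v)=\sum_j(\hat p_j/\Delta)^{1/2}\,c^{1/2}\int w^{1/2}(z)s(j\Delta+cz)\,dz,$$

where $\hat p_j$ is the relative frequency of $j\Delta$. The histogram with heights $\hat p_j/\Delta$ tends to $f$ uniformly in probability, and hence also in the Hellinger metric. Moving the argument of $s$ by at most $\Delta$ changes it by $O(\Delta/v)$ in $L_2$. So for every $\varepsilon>0$,

$$S(m,v)\to_pW\tau^{1/2}\int sf^{1/2}\quad\text{uniformly in }m\text{ and }v\ge\varepsilon.\tag{5.1}$$

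For the grid point nearest $m$, the factor $c^{1/2}\int w^{1/2}s$ is at most $\min(\rho,C(c/v)^{1/2})$. For the other grid points, $j\Delta+cz$ lies at least $\Delta/4$ from $m$. By unimodality, the corresponding values of $s$ sum to at most $(4/\Delta)\int s=O(v^{1/2}/\Delta)$. Therefore, uniformly,

$$S(m,v)\le(f^*+o_p(1))^{1/2}\big[\min(\rho,C(c/v)^{1/2})+Cv^{1/2}\big].\tag{5.2}$$

Fitting the single kernel nearest $\mu$ shows that $\sup S\ge\rho(f^*)^{1/2}-o_p(1)$.

If $\tau>\tau^*$, then $W\tau^{1/2}>\rho(f^*)^{1/2}$. For small $\varepsilon$, (5.2) excludes $v\le\varepsilon$, and (5.1) gives consistency. If $\tau<\tau^*$, then (5.1) excludes $v\ge\varepsilon$. For small $\varepsilon$ and large $K$, (5.2) also excludes $Kc\le v\le\varepsilon$. $\square$

**6. Numerical values.** Beran's numerical trial used the kernel $w(x)=\frac34(1-x^2)$, for which $W^2=3\pi^2/16$. Table 1 combines Lemma 1(iii), Theorem 3 and the Corollary to Theorem 2.

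TABLE 1. *Bounds on limiting values in the $N(t,1)$ model*

| $\delta_n/c_n$ | Weight $a$ | Breakdown point | Largest bias without gross errors |
|---|---|---|---|
| 0 | 1 | .5 | 0 |
| 2 | .55–.69 | .23–.32 | .30–.47 |
| 5 | .39–.44 | .13–.16 | .67–.75 |
| 10 | .29–.31 | .077–.085 | .94–.99 |
| 50 | .134–.137 | .017–.019 | 1.56–1.58 |

The normal scores rank estimator is also efficient in this model, and its breakdown point is about .239 (Huber (1981), Chapter 3). Being monotone and translation equivariant, it moves by at most $\delta_n$ under our displacements. For $\delta_n\ge3c_n$, Theorem 3 puts the limiting breakdown point of the minimum Hellinger distance estimator below .236. Recording errors of three bandwidths thus reverse the ranking of the two estimators by breakdown point.
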